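\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Beyond amenability: bounded rational extensions\\ from faces of hyperbolicity cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A face of a convex cone is amenable when its normalized supporting functionals
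extend to the cone with bounded norm, and projectionally exposed when they extend
linearly. Louren\c{c}o, Roshchina and Saunderson proved that hyperbolicity cones
are amenable. We determine how much more is true at generic supporting functionals.
If a pointed cone $\F$ is a face of a hyperbolicity cone, then the extensions can be
chosen to form a bounded rational map on the dual variety of each boundary component
of $\F$. Conversely, for every pointed hyperbolicity cone $\F$ and every choice of such
maps, some hyperbolicity cone has $\F$ as a face and admits no other extensions of
generic supporting functionals, up to adding a functional that exposes $\F$.
It follows that every positive rational number is the best H\"older regularity of
extensions from some face of a six-dimensional spectrahedral cone. We also give a
five-dimensional spectrahedral cone with a face from which no continuous choice of
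extensions exists.
\end{abstract}

\section{Introduction}

Let $p$ be a real form with $p(e)>0$. It is called \emph{hyperbolic with respect to
$e$} if $\zeta\mapsto p(x+\zeta e)$ is real-rooted for every real $x$. In that case
\[
\Lambda_+(p,e)=\{x : p(x+\zeta e)\neq0 \text{ for all }\zeta>0\}
\]
is a closed convex cone, the \emph{hyperbolicity cone} of $p$. Taking $p=\det A$, where
$A$ is a linear pencil of symmetric matrices with $A(e)\succ0$, gives the
\emph{spectrahedral cones}. The generalized Lax conjecture predicted that there are no
other hyperbolicity cones; a counterexample is given in the recent preprint~\cite{OAI}.

A face $\F$ of a closed convex cone $\K$ is \emph{amenable}~\cite{L} if, for some $\kappa>0$,
\begin{equation}\label{eq:am}
\dist(x,\F)\le\kappa\dist(x,\K)\qquad\text{for all }x\in\lspan\F .
\end{equation}
It is \emph{projectionally exposed}~\cite{BW} if a linear projection maps $\K$ onto $\F$,
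which is a stronger condition. Louren\c{c}o, Roshchina and Saunderson~\cite{LRS} proved that
all faces of hyperbolicity cones are amenable. This paper is about how far their theorem
can be strengthened.

Both conditions concern one extension problem. Choose coordinates in which
$\K\subseteq\R^n\times\R^m$ and $\lspan\F=\R^n$, where we identify $\R^n$ with
$\R^n\times\{0\}$. Throughout, $\F$ is pointed and $n\ge2$. Fix $z$ in the interior of $\F$
in $\R^n$, let $\F^*\subseteq\R^n$ and $\K^*$ be the dual cones, and put
\[
B=\{y\in\F^*:\ip yz=1\},\qquad E_\K(y)=\{\eta\in\R^m:(y,\eta)\in\K^*\}.
\]
An \emph{extension map} is a map $\varphi:B\to\R^m$ with $\varphi(y)\in E_\K(y)$ for all $y$.
The face is amenable exactly when it has a bounded extension map, and projectionally
exposed exactly when it has an affine one (Lemma~\ref{lem:dict}). Between these lie many
possible strengthenings of amenability, such as the existence of a continuous, Lipschitz
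or smooth extension map.

Suppose that $\F$ is a hyperbolicity cone in $\R^n$. This is automatic if $\K$ is
one~\cite[Corollary~3.4]{LRS}. Let $q_1,\dots,q_k$ be the irreducible forms, normalized by
$q_j(z)=1$, that vanish on an $(n-1)$-dimensional part of $\partial\F$. Define
\[
X_j=\{x\in\R^n:q_j(x)=0,\ D_zq_j(x)\ne0\},\qquad
\gamma_j=\frac{\nabla q_j}{D_zq_j},\qquad Y_j=\gamma_j(X_j),
\]
where $D_z$ is the derivative in the direction $z$. The set $Y_j$ lies in $B$ and is Zariski
dense in an affine chart of the dual variety of $\{q_j=0\}$. A \emph{bounded rational map} on
$Y_j$ is a quotient $f=a/b$ of a polynomial map $a$ by a polynomial $b$, where $b$ is not
identically zero on $Y_j$ and $f$ is bounded on $Y_j\cap\{b\neq0\}$. A statement holds for
\emph{generic} $x$ in $X_j$ or $\partial\F$ if the exceptions lie in a semialgebraic set of
dimension at most $n-2$. We prove the following.

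\begin{theorem}\label{thm:main}
Let $\F\subseteq\R^n$ be a pointed hyperbolicity cone, and let $m\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $\F$ is a face of a hyperbolicity cone $\K\subseteq\R^n\times\R^m$.
Then for each $j$ there is a bounded rational map $f_j$ on $Y_j$ such that
$f_j(y)\in E_\K(y)$ wherever $f_j$ is defined.
\item[(b)] Conversely, let $f_1,\dots,f_k$ be any bounded rational maps on $Y_1,\dots,Y_k$ with
values in $\R^m$. Then $\F$ is a face of a pointed hyperbolicity cone
$\K\subseteq\R^n\times\R^m\times\R$ such that, for each $j$,
\[
E_\K(y)=\{f_j(y)\}\times[0,\infty)\qquad
\text{for $y=\gamma_j(x)$ and generic $x\in\partial\F\cap X_j$.}
\]
If every $\Lambda_+(q_j,z)$ is spectrahedral, then $\K$ can be chosen spectrahedral.
\end{enumerate}
\end{theorem}

Part~(a) adds rationality to the amenability theorem. Part~(b), which is the main
contribution, says that generic extensions obey no further restriction, whatever the face.
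The half-line in~(b) cannot be removed, because a functional exposing $\F$ can be added to
any extension. The last sentence of~(b) applies when $\F$ is a Lorentz cone, a positive
semidefinite cone or a polyhedral cone. By~\cite{HV} it also applies whenever $n=3$.

In particular, none of the strengthenings listed above holds in general. For $r=l+\alpha$,
with $l\ge0$ an integer and $0<\alpha\le1$, write $\Lip_r$ for the class of $C^l$ maps whose
derivatives of order $l$ are $\alpha$-H\"older.

\begin{theorem}\label{thm:reg}
\leavevmode
\begin{enumerate}
\item[(a)] For every rational $r>0$, the Lorentz cone in $\R^4$ is a face of a spectrahedral
cone in $\R^6$ in such a way that there is an extension map in $\Lip_r$, but none in
$\Lip_{r'}$ for any $r'>r$. It is also a face of a spectrahedral cone in $\R^6$ with no
continuous extension map.
\item[(b)] Some face of a spectrahedral cone in $\R^5$ has no continuous extension map.
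\item[(c)] These dimensions are minimal. In a hyperbolicity cone of dimension at most five,
every face isomorphic to a Lorentz cone has a $C^\infty$ extension map. In dimension at most
four, every face has an affine one.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:simp}
A pointed hyperbolicity cone $\F\subseteq\R^n$ is projectionally exposed in every hyperbolicity
cone having it as a face if and only if $\F$ is simplicial. If $\F$ is not simplicial, the
least dimension of a hyperbolicity cone in which this fails is $n+2$.
\end{corollary}

The last assertion of Theorem~\ref{thm:reg} is already in~\cite[Section~5]{LRS}, where it is
deduced from~\cite[Corollary~6.4]{LRS22}. That section raises the question of projectional
exposedness in higher dimensions. Its authors later constructed an amenable cone in $\R^5$ that
is not projectionally exposed~\cite{LRS25}, and Gouveia, Ito and Louren\c{c}o~\cite{GIL} proved
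that homogeneous cones are projectionally exposed. Both papers leave the spectrahedral and
hyperbolic cases open. Failure of projectional exposedness rules out only affine extension
maps, whereas Theorem~\ref{thm:main} identifies all the maps that a hyperbolicity cone can
force at generic normals.

\paragraph{Outline}
Section~\ref{sec:prelim} collects background on extension maps, hyperbolic polynomials and dual
varieties. In Section~\ref{sec:sections} we realize a given hyperbolicity cone as a linear
section of a larger one with prescribed normals along the section. The general construction
uses no determinantal representation. Section~\ref{sec:proofs} turns the section into a face and
proves the results above. Section~\ref{sec:disc} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex analysis and extension maps}

All norms are Euclidean. An extension map prolongs to $\F^*$ by homogeneity, so the existence of
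one with a given regularity does not depend on $z$ or on the coordinates. The next lemma is
standard duality; compare the treatment of Jameson's property~(G) in~\cite{BBL}.

\begin{lemma}\label{lem:dict}
Let $\F$ be a pointed face of a closed convex cone $\K\subseteq\R^n\times\R^m$, with
$\lspan\F=\R^n$.
\begin{enumerate}
\item[(i)] $\F$ is amenable if and only if it has a bounded extension map.
\item[(ii)] $\F$ is projectionally exposed if and only if it has an affine extension map.
\item[(iii)] If $\F$ is amenable, and $\F$ is simplicial or $m\le1$, then it has an affine
extension map.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\R^n$, the function $x\mapsto\dist(-x,\F)$ is the support function of
$\{y\in\F^*:\norm y\le1\}$. Likewise $x\mapsto\kappa\dist(-x,\K)$ is the support function of the
projection to $\R^n$ of $\{\xi\in\K^*:\norm\xi\le\kappa\}$. So~\eqref{eq:am} says that the first
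set lies in the second. This gives~(i), since $B$ is a compact base of $\F^*$.

A linear projection onto $\R^n$ has the form $(x,t)\mapsto x+Lt$. It maps $\K$ into $\F$ exactly
when $(y,L^Ty)\in\K^*$ for all $y\in\F^*$. Affine maps on $B$ are restrictions of linear maps,
so~(ii) follows.

If $\F$ is simplicial, choose extensions at the vertices of the simplex $B$ and interpolate. If
$m=1$, then $\K$ lies on one side of $\R^n$, because $\F=\K\cap\R^n$ is a face. After a change of
sign each $E_\K(y)$ is closed upwards, so by~(i) a large constant is an extension map. The case
$m=0$ is trivial.
\end{proof}

\subsection{Hyperbolic polynomials and their normals}

Let $p$ be hyperbolic with respect to $e$. Then $p$ is hyperbolic with respect to every interior
point of $\Lambda_+(p,e)$, with the same cone~\cite{Ga}. For every real $x$, the order of
vanishing of $\zeta\mapsto p(x+\zeta e)$ at $0$ is unchanged when $e$ is replaced by another
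interior point~\cite[Proposition~22]{Re}. The derivatives $D_e^\ell p$, for $\ell<\deg p$, are
hyperbolic with respect to $e$, and their cones contain $\Lambda_+(p,e)$~\cite{Re}. We use the
following description of faces.

\begin{proposition}[{\cite[Proposition~3.3]{LRS}}]\label{prop:LRS}
Let $\F$ be a nonzero pointed face of $\Lambda_+(p,e)$, and let $z$ be in its relative interior.
Then for some $\ell<\deg p$ we have $z\in\interior\Lambda_+(D_e^\ell p,e)$ and
$\F=\lspan\F\cap\Lambda_+(D_e^\ell p,e)$.
\end{proposition}

Call a real point $x$ a \emph{simple zero} of $p$ if $p(x)=0$ and $D_ep(x)\ne0$. At such a point
put $\gamma_p(x)=\nabla p(x)/D_ep(x)$.

\begin{lemma}\label{lem:normal}
For every simple zero $x$ of $p$, the vector $\gamma_p(x)$ lies in the compact set
$\{y\in\Lambda_+(p,e)^*:\ip ye=1\}$. If $x\in\Lambda_+(p,e)$, then $\gamma_p(x)$ is the only
element of this set orthogonal to $x$.
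\end{lemma}

\begin{proof}
The order of vanishing at $x$ is one in every interior direction $u$. Thus $\ip{\gamma_p(x)}u$
never vanishes on the interior of the cone. It equals $1$ at $e$, so it is positive there.
Euler's identity gives $\ip{\gamma_p(x)}x=0$. If $x$ is in the cone, then near $x$ the cone is
one side of the smooth hypersurface $\{p=0\}$, so its supporting hyperplane at $x$ is unique.
\end{proof}

\subsection{Boundary components and dual varieties}\label{sec:dual}

Let $q$ be an irreducible form of degree $d$ on $\R^n$, hyperbolic with respect to $z$, with
$q(z)=1$. Write $X$ for its set of simple zeros, $\gamma=\gamma_q$ and $Y=\gamma(X)$. By
Lemma~\ref{lem:normal}, $Y$ is bounded. A polynomial not divisible by $q$ is nonzero at generic
points of $X$. Consequently the Zariski closure $\overline Y\subseteq\R^n$ of $Y$ is irreducible,
and a polynomial that is not identically zero on $Y$ is nonzero at $\gamma(x)$ for generic $x$.

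The \emph{eigenvalues} $\lambda_1(x)\le\dots\le\lambda_d(x)$ are defined by
$q(x+\zeta z)=\prod_i(\zeta+\lambda_i(x))$. A symmetric form in the eigenvalues is a form in $x$
of the same degree. The discriminant $\prod_{i<j}(\lambda_i-\lambda_j)^2$ is nonzero because $q$
is irreducible. It is invariant under translation by $z$, so $q$ does not divide it. Hence the
set $\Omega$ of points with distinct eigenvalues is open and dense in $\R^n$, and it contains the
generic points of $X$. Differentiating $q(x-\lambda_i(x)z)=0$ gives
\begin{equation}\label{eq:grad}
\nabla\lambda_i(x)=\gamma(x-\lambda_i(x)z)\in Y\qquad(x\in\Omega).
\end{equation}

The next lemma is a real form of projective biduality~\cite[Chapter~1]{GKZ}.

\begin{lemma}\label{lem:section}
For generic $x_0\in X$ there is a polynomial map $\sigma:\R^n\to\R^n$ such that
$\sigma(\gamma(x_0))=x_0$ and
\begin{equation}\label{eq:sigma}
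q(\sigma(y))=0,\qquad(\nabla q)(\sigma(y))=(D_zq)(\sigma(y))\,y
\qquad\text{for all }y\in\overline Y.
\end{equation}
In particular, $Y$ contains a nonempty Zariski open subset of $\overline Y$.
\end{lemma}

\begin{proof}
Let $\rho=\dim Y=\dim\overline Y$. For generic $x_0$, the map $\gamma$ has rank $\rho$ on $X$ near
$x_0$, and $y_0=\gamma(x_0)$ is a nonsingular point of $\overline Y$. For $y\in\overline Y$ near
$y_0$, let $L_y$ be the orthogonal complement of $\R y+T_y\overline Y$. Since $\ip yz=1$ and
$T_y\overline Y\perp z$, it has dimension $n-1-\rho$. So the pairs $(x,y)$ with $x\in L_y$ form a
manifold $\mathcal E$ of dimension $n-1$.

Differentiating $\ip{\gamma(x)}x=0$ along $X$ shows that $x\in L_{\gamma(x)}$ for $x\in X$ near
$x_0$. The graph of $\gamma$ also has dimension $n-1$, so it contains a neighborhood of
$(x_0,y_0)$ in $\mathcal E$.

As $x_0\perp T_{y_0}\overline Y$, we have $x_0=\nabla h(y_0)$ for some polynomial $h$ vanishing on
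$\overline Y$. Put $\sigma(y)=\nabla h(y)-\ip{\nabla h(y)}y z$. Then $\sigma(y_0)=x_0$, and
$\sigma(y)\in L_y$ for $y\in\overline Y$ near $y_0$. For such $y$ the pair $(\sigma(y),y)$ is
therefore on the graph of $\gamma$, and~\eqref{eq:sigma} holds. These $y$ are Zariski dense in
$\overline Y$, so~\eqref{eq:sigma} holds on all of $\overline Y$. Finally, $Y$ contains every
$y\in\overline Y$ with $(D_zq)(\sigma(y))\ne0$.
\end{proof}

Now let $\F$ and $q_1,\dots,q_k$ be as in the introduction. Each $q_j$ divides every hyperbolic
polynomial defining $\F$, and so is hyperbolic with respect to $z$. Generic points are dense in
$\partial\F$, and each of them lies on one $X_j$ and is not a zero of the other $q_i$. Thus
$q_1\cdots q_k$ vanishes on $\partial\F$, and $\F=\bigcap_j\Lambda_+(q_j,z)$.

Let $\mathcal N\subseteq B$ be the closure of the set of normals $\gamma_j(x)$ at these generic
points. By continuity, enlarging the exceptional set does not change $\mathcal N$. If
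$u\notin\F$, some segment from $\interior\F$ to $u$ crosses $\partial\F$ at a generic point, and
the normal there is negative on $u$. By the bipolar theorem,
\begin{equation}\label{eq:hull}
B=\conv\mathcal N .
\end{equation}

\section{Sections of hyperbolicity cones with prescribed normals}\label{sec:sections}

In this section $q,d,X,\gamma,Y$ and $\Omega$ are as in Section~\ref{sec:dual}. Our goal is the
following statement.

\begin{proposition}\label{prop:key}
Let $f$ be a bounded rational map on $Y$ with values in $\R^m$, where $m\ge1$. There is a form $P$
on $\R^n\times\R^m$, hyperbolic with respect to $(z,0)$, such that
\begin{enumerate}
\item[(i)] $\Lambda_+(P,(z,0))\cap\R^n=\Lambda_+(q,z)$;
\item[(ii)] for generic $x\in\partial\Lambda_+(q,z)$, the point $(x,0)$ is a simple zero of $P$
and $\gamma_P(x,0)=(y,f(y))$, where $y=\gamma(x)$.
\end{enumerate}
If $\Lambda_+(q,z)$ is spectrahedral, then $P$ can be chosen to be the determinant of a symmetric
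pencil that equals the identity at $(z,0)$.
\end{proposition}

The boundedness of $f=a/b$ is used only once. Choose a simplex in $\R^m$, with vertices
$c_0,\dots,c_m$, whose interior contains the values of $f$. Let $g_i$ be $b^2$ times the $i$th
barycentric coordinate of $f$. Each $g_i$ is a polynomial divisible by $b$. It is nonnegative on
$Y$, and on $Y\cap\{b\neq0\}$ we have
\begin{equation}\label{eq:bary}
g_i>0,\qquad f=\frac{\sum_ig_ic_i}{\sum_ig_i}.
\end{equation}

\subsection{Prescribing residues}

We would like to use the sum $\sum_i\theta(\nabla\lambda_i)/\lambda_i$, where $\theta$ is a
polynomial that is nonnegative on $Y$. It has nonnegative residues along every line parallel to
$z$, as does the quotient of an interlacer of $q$ by $q$~\cite{KPV}. For nonlinear $\theta$,
however, its denominator may involve the discriminant. We cancel that factor by adding poles at
averages of the eigenvalues.

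Fix $N\ge1$. For $\alpha\in\{1,\dots,d\}^N$ put
\[
\lambda_\alpha=\frac{\lambda_{\alpha_1}+\dots+\lambda_{\alpha_N}}N,
\qquad\text{and let}\qquad Q=\prod_\alpha\lambda_\alpha .
\]
This is a symmetric function of the eigenvalues of the kind studied in~\cite{BGLS}. It is a form
in $x$ of degree $D=d^N$. It is divisible by $q$, since the product over the nonconstant tuples
$\alpha$ is also symmetric.

\begin{lemma}\label{lem:res}
Let $\theta$ be a polynomial of degree at most $N$ that is nonnegative, and not identically zero,
on $Y$. There is a form $R$ of degree $D-1$, with $R(z)>0$, such that for $x\in\Omega$
\begin{equation}\label{eq:res}
\frac{R(x+\zeta z)}{Q(x+\zeta z)}=\sum_\alpha\frac{w_\alpha(x)}{\zeta+\lambda_\alpha(x)},
\end{equation}
where $w_\alpha(x)\ge0$, $\sum_\alpha w_\alpha(x)=R(z)$ and
$w_{(i,\dots,i)}(x)=\theta(\nabla\lambda_i(x))$.
\end{lemma}

\begin{proof}
Since $\ip yz=1$ on $Y$, there is an $N$-linear form $G$ with $G(y,\dots,y)=\theta(y)$ for
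$y\in Y$. Let $C$ be an upper bound for $|G|$ on the bounded set $Y^N$. On $\Omega$ define
\[
w_\alpha=G(\nabla\lambda_{\alpha_1},\dots,\nabla\lambda_{\alpha_N})+
\begin{cases}0&\text{if }\alpha_1=\dots=\alpha_N,\\ C&\text{otherwise,}\end{cases}
\qquad R=\sum_\alpha w_\alpha\prod_{\beta\ne\alpha}\lambda_\beta .
\]
By~\eqref{eq:grad}, the weights are nonnegative and take the required values on constant tuples.

To see that $R$ is a polynomial, we first show that $M_l=\sum_\alpha w_\alpha\lambda_\alpha^l$ is
a form of degree $l$ for each $l\ge0$. The terms containing $C$ add up to a symmetric form in the
eigenvalues. For the other terms, write $G$ as a sum of products of linear forms and expand
$\lambda_\alpha^l$. The sum over $\alpha$ becomes a linear combination of products
\[
\prod_{j=1}^N\Big(\sum_{i=1}^d\ip{\nabla\lambda_i}{u_j}\lambda_i^{l_j}\Big)
=\prod_{j=1}^N\frac1{l_j+1}D_{u_j}\Big(\sum_{i=1}^d\lambda_i^{l_j+1}\Big),
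\]
with $u_j\in\R^n$ and $l_1+\dots+l_N=l$. Each of these is a form of degree $l$. Next, let $e_l$ be
the $l$th elementary symmetric function of all the $\lambda_\beta$, which is a form of degree $l$
in $x$. The identity
$\prod_{\beta\ne\alpha}\lambda_\beta=\sum_{l=0}^{D-1}(-\lambda_\alpha)^le_{D-1-l}$ gives
\[
R=\sum_{l=0}^{D-1}(-1)^lM_l\,e_{D-1-l}.
\]
So $R$ is the restriction to $\Omega$ of a form of degree $D-1$.

Translating $x$ by $\zeta z$ adds $\zeta$ to each $\lambda_\alpha$ and leaves the weights
unchanged. This proves~\eqref{eq:res}. Comparing leading coefficients gives
$\sum_\alpha w_\alpha(x)=R(z)$. For generic $x\in X$, one of the weights is
$\theta(\gamma(x))>0$, so $R(z)>0$.
\end{proof}

\subsection{The general construction}

\begin{proof}[Proof of Proposition~\ref{prop:key}, general case]
For $0\le i\le m$ put $\theta_i=\prod_{l\ne i}g_l$. Take $N\geq1$ at least as large as the degrees
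of these polynomials, and let $R_i$ be the form given by Lemma~\ref{lem:res} for $\theta_i$. Define
\[
P(x,t)=\sum_{i=0}^mQ(x+\ip{c_i}tz)\prod_{l\ne i}R_l(x+\ip{c_l}tz).
\]
This is a form, and $P(z,0)>0$.

Let $x\in\Omega$, $t\in\R^m$ and $\operatorname{Im}\zeta>0$, and put
$x^i=x+(\zeta+\ip{c_i}t)z$. By~\eqref{eq:res}, each $R_i(x^i)/Q(x^i)$ has negative imaginary
part. Hence
\[
P(x+\zeta z,t)=\prod_lR_l(x^l)\cdot\sum_i\frac{Q(x^i)}{R_i(x^i)}\neq0,
\]
since each term of the sum has positive imaginary part. So $\zeta\mapsto P(x+\zeta z,t)$ is
real-rooted for $x\in\Omega$. Its leading coefficient is constant and $\Omega$ is dense, so $P$ is
hyperbolic with respect to $(z,0)$.

If $x\in\Omega$ has positive eigenvalues, then $Q$ and all the $R_i$ are positive at $x+\zeta z$
for $\zeta\ge0$. Thus $(x,0)\in\Lambda_+(P,(z,0))$, and taking closures gives the inclusion
$\supseteq$ in~(i). The other inclusion holds because $q$ divides $Q$, which divides $P(\cdot,0)$.

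For~(ii), let $x\in\Omega$ have $\lambda_1(x)=0$, and suppose that $y=\gamma(x)$ satisfies
$b(y)\ne0$. All the $\lambda_\alpha(x)$ with $\alpha\ne(1,\dots,1)$ are positive. Let $\pi$ be
their product. Then
\[
Q(x)=0,\qquad\nabla Q(x)=\pi y,\qquad R_i(x)=\pi\theta_i(y)>0 .
\]
Using $\ip yz=1$, we obtain
\[
\nabla P(x,0)=\pi^{m+1}\Big(\prod_l\theta_l(y)\Big)\sum_i\frac{(y,c_i)}{\theta_i(y)} .
\]
The numbers $1/\theta_i(y)$ are proportional to the $g_i(y)$. By~\eqref{eq:bary}, this gradient is
a positive multiple of $(y,f(y))$.
\end{proof}

\subsection{The spectrahedral construction}

Here sums of squares take the place of nonnegativity. We use the action of a pencil on exterior and
tensor powers, a device familiar from the study of orbitopes~\cite{SSS}. We also use Artin's
theorem in the form~\cite[Theorem~6.1.9]{BCR}: a polynomial that is nonnegative on a nonempty
Zariski open subset of an irreducible real algebraic set is a sum of squares in its function field.

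\begin{proof}[Proof of Proposition~\ref{prop:key}, spectrahedral case]
Since $z$ is an interior point, we can write $\Lambda_+(q,z)=\{x:A_0(x)\succeq0\}$ with $A_0(z)=I$.
Let $q^r$ be the largest power of $q$ dividing $\det A_0$. Then $r\ge1$, and $A_0(x)$ has corank $r$
at generic boundary points. Let $A(x)$ be $1/r$ times the action of $A_0(x)$, as a derivation, on
the $r$th exterior power. Its eigenvalues are the averages of $r$ eigenvalues of $A_0(x)$ with
distinct indices. So $A(z)=I$, $A\succeq0$ on $\Lambda_+(q,z)$, and $A(x)$ has corank one at
generic boundary points.

Define a quadratic map $v\mapsto y(v)$ by $\ip{y(v)}u=v^TA(u)v$. If $x$ is a generic boundary point
and $v$ is a unit vector in $\ker A(x)$, then $y(v)=\gamma(x)$ by Lemma~\ref{lem:normal}.

By Lemma~\ref{lem:section} and Artin's theorem, each $g_i$ is a sum of squares of rational
functions on $\overline Y$. Substitute these sums in~\eqref{eq:bary} and clear a common denominator.
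We obtain polynomials $h_1,\dots,h_L$ and points $c'_1,\dots,c'_L\in\{c_0,\dots,c_m\}$ such that
\begin{equation}\label{eq:sos}
\sum_ih_i(y)^2>0,\qquad f(y)=\frac{\sum_ih_i(y)^2c'_i}{\sum_ih_i(y)^2}
\end{equation}
for $y=\gamma(x)$ and generic $x$. Using $\ip yz=1$, make the $h_i$ homogeneous of a common degree
$N/2\ge1$. There are then tensors $S_i$ of order $N$ with $h_i(y(v))=\ip{S_i}{v^{\otimes N}}$ for
all $v$.

Let $A_N(x)$ be the average of the $N$ operators $I\otimes\dots\otimes A(x)\otimes\dots\otimes I$.
Consider the following space of $L$-tuples of tensors of order $N$:
\[
U=\{T=(T_1,\dots,T_L):\ip{S_i}{T_j}=\ip{S_j}{T_i}\text{ for all }i,j\}.
\]
On $U$ define a pencil of quadratic forms by
\[
M(x,t)[T]=\sum_i\Big(\ip{T_i}{A_N(x)T_i}+\ip{c'_i}t\norm{T_i}^2\Big).
\]
Then $M(z,0)$ is the identity form, and $M(x,0)\succeq0$ for $x\in\Lambda_+(q,z)$. Put $P=\det M$.

Let $x$ be a generic boundary point, with $v$ as above and $y=\gamma(x)$. The kernel of $A_N(x)$ is
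spanned by $v^{\otimes N}$. So the kernel of $M(x,0)$ consists of the tuples
$(\mu_iv^{\otimes N})_i$ with $h_i(y)\mu_j=h_j(y)\mu_i$ for all $i,j$. This is the line spanned by
$T=(h_i(y)v^{\otimes N})_i$, and hence $(x,0)$ is a simple zero of $P$. By~\eqref{eq:sos},
\[
M(u,t)[T]/\norm T^2=\ip yu+\ip{f(y)}t\qquad\text{for all }(u,t).
\]
This functional is nonnegative on the cone of $P$, vanishes at $(x,0)$, and equals $1$ at $(z,0)$.
Lemma~\ref{lem:normal} gives~(ii). Since $P(\cdot,0)$ vanishes at generic boundary points, it is
divisible by $q$. This gives the remaining inclusion in~(i).
\end{proof}

\subsection{Illustrative examples}\label{sec:ex}

The first example shows the cancellation in Lemma~\ref{lem:res}. Let $q=x_0^2-\norm{\bar x}^2$,
where $\bar x=(x_1,x_2,x_3)$, and let $z=(1,0,0,0)$. The eigenvalues are $x_0\pm\norm{\bar x}$, and
$Y=\{1\}\times S^2$. Take $\theta(y)=y_1^2$, $N=2$, $G(y,y')=y_1y_1'$ and $C=1$. The constant and
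nonconstant tuples contribute, respectively, the two terms in the middle of
\[
\frac RQ=\frac{x_1^2}{\norm{\bar x}^2}\cdot\frac{2x_0}q
+\Big(1-\frac{x_1^2}{\norm{\bar x}^2}\Big)\frac2{x_0}
=\frac{2(q+x_1^2)}{x_0\,q}.
\]
The factor $\norm{\bar x}^2$, which comes from the discriminant, has left the denominator.

The second example prescribes different maps on two boundary components that cross tangentially.
It proves Theorem~\ref{thm:reg}(b). Let $\K$ be the set of $(x_0,x_1,x_2,t,s)\in\R^5$ with
\[
\begin{bmatrix}x_0&x_1\\x_1&x_2\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}x_0+x_1&x_1\\x_1&x_2+t\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}x_0&t\\t&s\end{bmatrix}\succeq0 .
\]
The face $\F=\K\cap\{s=0\}$ spans $\{t=s=0\}$, and we take $z=(1,0,1)$.

For $a>0$, the first matrix shows that $y^a=(a^2,-2a,1)$ is in $\F^*$. The point
$(1,a,a^2,t,t^2)$ lies in $\K$ for small $|t|$. So $(y^a,\eta,\omega)\in\K^*$ implies
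$\eta t+\omega t^2\ge0$ for small $|t|$, and $\eta=0$.

For $a<0$, the second matrix shows that $y^a=(a^2,a^2-2a,1)$ is in $\F^*$. The point
$(1-a,a,a^2-t,t,t^2)$ lies in $\K$ for small $|t|$. So $(y^a,\eta,\omega)\in\K^*$ implies
$(\eta-1)t+\omega t^2\ge0$ for small $|t|$, and $\eta=1$.

As $a\to0$ from either side, $y^a\to(0,0,1)\in B$. Hence no extension map is continuous.

\section{Extensions from faces of hyperbolicity cones}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Write $\K=\Lambda_+(p,e)$, fix $j$, and put $q=q_j$. By Proposition~\ref{prop:LRS}, some
$p'=D_e^\ell p$ is hyperbolic with respect to $z$, with a cone that contains $\K$ and meets $\R^n$
in $\F$. The restriction of $p'$ to $\R^n$ vanishes on $\partial\F$. So it equals $q^rg_0$, with
$r\ge1$ and $q\nmid g_0$. Put $P=D_z^{r-1}p'$. The cone of $P$ contains $\K$, and
\[
P(\cdot,0)=qg,\qquad\text{where }g\equiv r!\,(D_zq)^{r-1}g_0\pmod q .
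\]
In particular $q\nmid g$. Apply Lemma~\ref{lem:section} at a generic $x_0\in X_j$ with
$g(x_0)\ne0$, and define
\[
a(y)=(\nabla_tP)(\sigma(y),0),\qquad b(y)=(D_zP)(\sigma(y),0),
\]
where $\nabla_t$ is the gradient in the last $m$ variables. Then
$b(\gamma_j(x_0))=g(x_0)D_zq(x_0)\ne0$. If $y\in Y_j$ and $b(y)\ne0$, then~\eqref{eq:sigma} shows
that $(\sigma(y),0)$ is a simple zero of $P$, with
\[
\gamma_P(\sigma(y),0)=\big(y,\,a(y)/b(y)\big).
\]
By Lemma~\ref{lem:normal}, these vectors lie in a compact subset of $\K^*$. So $f_j=a/b$ has the
required properties.

(b) Apply Proposition~\ref{prop:key} to each pair $(q_j,f_j)$. Let $\C_j$ be the cone of the
resulting form $P_j$, and let $\C=\bigcap_j\C_j$, which is the cone of $P_1\cdots P_k$. Then
$\C\cap\R^n=\F$. Choose a linear form $\tau$ on $\R^n$ that is positive on $\F\setminus\{0\}$, and
define
\[
\K=\left\{(x,t,s):(x,t)\in\C,\ \begin{bmatrix}s&t^T\\t&\tau(x)I\end{bmatrix}\succeq0\right\}.
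\]
This is the intersection of two hyperbolicity cones with the common interior point $(z,0,1)$, so it
is a hyperbolicity cone. It is spectrahedral if every $\C_j$ is. On $\K$ we have $s\ge0$, and $s=0$
forces $t=0$. Hence $\F=\K\cap\{s=0\}$ is a face, and $\K$ is pointed.

Let $x\in\partial\F\cap X_j$ be generic, and let $y=\gamma_j(x)$. Since $(y,f_j(y))\in\C_j^*$, we
have $\{f_j(y)\}\times[0,\infty)\subseteq E_\K(y)$. Conversely, let $(y,\eta,\omega)\in\K^*$. Then
$\omega\ge0$, because $(0,0,1)\in\K$. For $(u,t)\in\C$ and small $\epsilon>0$ we have
\[
\Big(x+\epsilon u,\ \epsilon t,\ \frac{\epsilon^2\norm t^2}{\tau(x+\epsilon u)}\Big)\in\K .
\]
Pair this point with $(y,\eta,\omega)$, divide by $\epsilon$, and let $\epsilon\to0$. As
$\ip yx=0$, we find that $(y,\eta)$ supports $\C$ at $(x,0)$.

For $i\ne j$, the point $x$ is interior to $\Lambda_+(q_i,z)=\C_i\cap\R^n$. Since $\R^n$ meets the
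interior of $\C_i$, the point $(x,0)$ is interior to $\C_i$. So $\C$ and $\C_j$ agree near $(x,0)$,
and $(y,\eta)$ supports $\C_j$ there. Lemma~\ref{lem:normal} and Proposition~\ref{prop:key}(ii) give
$\eta=f_j(y)$.
\end{proof}

The points of $B$ that have an extension of norm at most a given constant form a closed convex set.
So part~(a) and~\eqref{eq:hull} recover the amenability of $\F$.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
For a Lorentz cone of dimension at least three, take $z$ on its axis, and identify $B$ with the
unit ball and $Y=Y_1$ with the unit sphere.

We first note that a selection $\psi$ of $E_\K$ on $Y$, of class $\Lip_r$ or $C^\infty$, yields an
extension map of the same class. Affine interpolation gives a selection $\varphi_0$ on an inscribed
simplex that has $0$ in its interior. By convexity of $\K^*$,
\[
\varphi_1(y)=\norm y\,\psi(y/\norm y)+(1-\norm y)\varphi_0(0)
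\]
is a selection on $B\setminus\{0\}$. The sets $E_\K(y)$ are convex, so a smooth partition of unity
joins $\varphi_0$ and $\varphi_1$.

(a) Let $r=\mu/\nu$, with integers $\mu\ge0$ and $\nu\ge1$, and put
\[
g(u,v)=\frac{u^{2\nu+\mu}}{u^{2\nu}+v^2},\qquad f(y_1,y_2,y_3)=g(y_1,y_2).
\]
Then $f$ is a bounded rational function on $S^2$, defined away from the poles $(0,0,\pm1)$. Near
each pole, $(y_1,y_2)$ are smooth coordinates. Let $\K\subseteq\R^6$ be the spectrahedral cone given
by Theorem~\ref{thm:main}(b). The first component of a continuous extension map equals $f$ on a
dense subset of $S^2$, and so everywhere off the poles. If $\mu=0$ this is impossible, since
$g(u,0)=1$ and $g(0,v)=0$. From now on let $\mu>0$.

Write $r=l+\alpha$ with $l$ an integer and $0<\alpha\le1$, and put $\rho=(u^{2\nu}+v^2)^{1/2}$. On
the unit disc $\rho$ is Lipschitz, say with constant $L$. If $u$ has weight $1/\nu$ and $v$ has
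weight $1$, then $g$ is weighted homogeneous of degree $r$. So on the punctured disc
\[
|\partial_u^i\partial_v^jg|\le C_{ij}\,\rho^{\,r-i/\nu-j}\le C'_{ij}\,\rho^{\,r-i-j}.
\]
The derivatives of order at most $l$ tend to zero at the origin, so $g$ extends to a $C^l$ function.
A derivative $h$ of order $l$ satisfies $h=O(\rho^\alpha)$ and $\nabla h=O(\rho^{\alpha-1})$. Take
two points at distance $\delta$. If $\rho\le2L\delta$ at one of them, then both values of $h$ are
$O(\delta^\alpha)$. Otherwise $\rho\ge L\delta$ on the segment joining them, and the values differ
by $O(\delta^\alpha)$. Hence $f\in\Lip_r$. Since $\K^*$ is closed, $(f,0)$ is a selection of $E_\K$
on all of $S^2$. So there is an extension map in $\Lip_r$.

Suppose there were one in $\Lip_{r'}$, with $r'>r$. Then near the origin the finite differences of
$g$ of order $J=\lceil r'\rceil$ and step $\delta$ would be $O(\delta^{r'})$. For $u>0$, the
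difference in the variable $v$, starting at $(u,0)$ and with step $\delta=cu^\nu$, equals
\[
\Big(\frac\delta c\Big)^{r}\sum_{i=0}^J\binom Ji\frac{(-1)^{J-i}}{1+i^2c^2}.
\]
The sum tends to $(-1)^J$ as $c\to\infty$. Fixing a large $c$ and letting $u\to0$ gives a
contradiction.

(b) This was shown in Section~\ref{sec:ex}.

(c) The statement for dimension at most four is in~\cite[Section~5]{LRS}. By amenability and
Lemma~\ref{lem:dict}(iii), the only case left is a three-dimensional Lorentz face. Then $Y$ is a
circle. A bounded rational map on a circle has only removable singularities, so it extends to a
real analytic map. Theorem~\ref{thm:main}(a) therefore gives a $C^\infty$ selection on $Y$, and
hence a $C^\infty$ extension map.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simp}]
By amenability and Lemma~\ref{lem:dict}, the face $\F$ is projectionally exposed if it is simplicial
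or has codimension at most one. Suppose that $\F$ is not simplicial. By~\eqref{eq:hull},
$\mathcal N$ contains $n+1$ distinct points. They are affinely dependent, because $\dim B=n-1$.
Choose a polynomial $f$ that agrees with no affine function on these points, and apply
Theorem~\ref{thm:main}(b) with $m=1$ and every $f_j=f$. In the resulting cone in $\R^{n+2}$, the
first component of any continuous extension map equals $f$ on $\mathcal N$. So no extension map is
affine.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} concerns single extensions at generic normals. It does not describe all the
set-valued maps $y\mapsto E_\K(y)$ that hyperbolicity cones can produce, and it does not prescribe
$E_\K(y)$ at the exceptional normals. A natural next step is to ask which algebraic families of
hyperbolicity cones occur as the tangent cones of one hyperbolicity cone along the boundary of a face.

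The constructions use the least possible number of variables for Theorem~\ref{thm:reg}, but we have
made no attempt to keep the degree small. It would be interesting to know how small the best H\"older
exponent can be, in terms of the degree, when a continuous extension map exists. Finally, we do not
know whether the last sentence of Theorem~\ref{thm:main}(b) remains true if only $\F$, rather than
each $\Lambda_+(q_j,z)$, is assumed to be spectrahedral.

\end{document}
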